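# The Worst-Case Advantage of Direct Babel Function Minimization in the Sparse Recovery Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Lin (2018) design the sensing matrix for a given basis by minimizing the Babel function $B(p)$ in place of the mutual coherence. We determine how much this can gain when both problems are solved to global optimality. The answer depends on the excess $k$ of the basis, its number of atoms minus its rank. Suppose that $k\ge1$ and that the least Babel function is $\beta\le2/3$, as Tropp's recovery condition requires at sparsity $p\ge2$. Then coherence $\frac{\beta}{p}(1+O(\beta\sqrt k))$ is attainable with the same number of measurements. Explicit bases show that the worst-case advantage in this range has order $\min\{p,1+\beta\sqrt k\}$. The certified sparsity can therefore grow by a factor of order $\sqrt k$, and no more. When the number of measurements is at least the rank, we obtain two further results. We characterize, up to constants and in the same range, how the optimum can depend on $p$. We also prove that $(1+\sqrt p)/2$ is exactly the best factor within which both criteria can always be met at once.

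**Keywords:** Incoherent dictionaries, Babel function, mutual coherence, sensing matrix design, lower bounds.

## 1. Introduction

Let $D=[d_1,\dots,d_n]$ be a real matrix with unit columns, called atoms. Its Babel function $B_D(p)$ is the largest sum of at most $p$ absolute entries from one row of $D^TD-I$. Its mutual coherence is $\mu(D)=B_D(1)$. Tropp (2004) proved that Basis Pursuit and Orthogonal Matching Pursuit recover every $s$-sparse vector if

$$(2s-1)\mu(D)<1,\tag{1}$$

and also under the weaker condition

$$B_D(s-1)+B_D(s)<1.\tag{2}$$

In compressed sensing, a possibly redundant basis $\Phi\in\mathbb R^{d\times n}$ is given and the sensing matrix $\Psi\in\mathbb R^{m\times d}$ is chosen. Since (2) is weaker than (1), Li and Lin (2018) propose to solve

$$\beta_m(p)=\min_{D\in\mathcal D_m(\Phi)}B_D(p),\qquad \mathcal D_m(\Phi)=\{D=\Psi\Phi:\ \Psi\in\mathbb R^{m\times d},\ \|d_i\|=1\text{ for all }i\}.\tag{3}$$

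The case $p=1$ is coherence minimization. We set $\beta_m(p)=\infty$ if (3) is infeasible.

A better test for a fixed dictionary need not be a better design objective. The Babel function tolerates a few large correlations, but another sensing matrix might remove them altogether. We show that the cost of removing them is governed by the *excess*

$$k=n-\operatorname{rank}\Phi=\dim\ker\Phi .$$

### 1.1. Two Orthonormal Bases: An Example

Let $k\ge2$ be a power of two. Define

$$C_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad C_{2k}=\begin{pmatrix}C_k&C_k+I\\C_k-I&-C_k\end{pmatrix},\qquad H=\frac{C_k}{\sqrt{k-1}}.\tag{4}$$

This is the standard doubling of skew conference matrices. By induction, $H^T=-H$, $H^2=-I$, and the off-diagonal entries of $H$ are $\pm1/\sqrt{k-1}$.

The matrix $U=\frac13I+\frac{\sqrt8}{3}H$ is orthogonal, and $\Phi=[I,U]$ has excess $k$. Since $H$ is skew, every feasible $\Psi$ satisfies

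$$\sum_{i=1}^k\langle\Psi e_i,\Psi Ue_i\rangle=\operatorname{tr}(\Psi^T\Psi U)=\tfrac13\operatorname{tr}(\Psi^T\Psi)=\tfrac k3 .$$

Hence $\mu(\Psi\Phi)\ge1/3$, and no sensing matrix satisfies (1) with $s=2$. In contrast, $\Psi=I$ gives $B_\Phi(p)\le\frac13+p/\sqrt{k-1}$, so (2) holds for all $s\le\sqrt{k-1}/6$. We will prove that no basis of excess $k$ gives a gap of larger order.

### 1.2. Previous Work

Elad (2007) and Lin et al. (2018) optimize the sensing matrix for coherence. Li and Lin (2018) give an augmented Lagrangian method for (3), prove that its accumulation points are KKT points under regularity assumptions, and compare the two objectives numerically. They motivate the change of objective with the decaying atoms of Tropp (2004). Finitely many such atoms are linearly independent, so a suitable $\Psi$ makes them orthonormal. That example separates the two tests, but not the two design problems.

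The closest lower bound is that of Schnass and Vandergheynst (2008), which extends the bound of Welch (1974):

$$B_D(p)\ge p\sqrt{\frac{n-m}{m(n-1)}}\qquad\text{for }n>m\text{ and }p<\sqrt{n-1}.$$

Bukh and Cox (2020) improve Welch's bound when $n-m$ is small. These bounds do not involve $\Phi$. We know of no earlier comparison of the two optimal values for a prescribed redundant basis, apart from the immediate inequalities $\beta_m(1)\le\beta_m(p)\le p\beta_m(1)$.

We borrow several ideas. The ratio $\|x\|_\infty/\|x\|_1$ on the kernel is a familiar recovery certificate (Juditsky and Nemirovski, 2011). Bukh and Cox (2020) obtain a square root of the kernel dimension by putting the kernel in isotropic position, and we use the position of Lewis (1978) for the same purpose. Multiplication by an inverse square root is the symmetric orthogonalization of Löwdin (1950).

### 1.3. Contributions

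1. For $k\ge1$, any $m$, and $\beta_m(p)\le2/3$, we bound the advantage of Babel minimization. Explicit bases attain the bound up to a constant factor (Theorems 1 and 2).
2. For $m\ge\operatorname{rank}\Phi$, we describe up to constant factors all functions $p\mapsto\beta_m(p)$, with values at most $2/3$, that arise from redundant bases of excess at most $k$ (Theorems 4 and 5).
3. For $m\ge\operatorname{rank}\Phi$, we find the exact worst-case cost of minimizing both criteria with one sensing matrix (Theorem 6).

These results concern global optima and worst-case bases. The experiments of Li and Lin (2018) use Gaussian bases, and we make no claim about the typical advantage there.

## 2. Comparing the Two Minimization Problems

An $m\times n$ matrix has the form $\Psi\Phi$ exactly when its kernel contains $\ker\Phi$. Thus $\beta_m(p)$ is nonincreasing in $m$ and constant for $m\ge\operatorname{rank}\Phi$. It is positive when $k\ge1$. Both $f=B_D$ and $f=\beta_m$ have the following property:

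$$f(p)\text{ is nondecreasing and }f(p)/p\text{ is nonincreasing in }p.\tag{5}$$

Optimal coherence guarantees $B_D(p)\le p\beta_m(1)$. We call the improvement on this guarantee,

$$\frac{p\,\beta_m(1)}{\beta_m(p)}\in[1,p],$$

the *advantage* of Babel minimization.

**Theorem 1** *Let $\Phi$ have excess $k\ge1$. If $\beta=\beta_m(p)\le2/3$, then*

$$\beta_m(1)\le\frac\beta p\left(1+10^4\,\beta\sqrt k\right).$$

We have not optimized the constant. The theorem shows that every coherence minimizer is asymptotically optimal for (3) as $\beta\sqrt k\to0$. Some restriction on $\beta$ is necessary: a basis whose only dependency is a repeated atom has $k=1$ and advantage $p$ when $m\ge\operatorname{rank}\Phi$, with $\beta=1$.

**Theorem 2** *Let $p\ge1$, $k\ge2$ and $0<t\le2/3$. There is a basis of excess between $2$ and $k$ such that $\beta_m(p)\le t$ for $m\ge\operatorname{rank}\Phi$, while for every $m$,*

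$$\beta_m(1)\ge\frac{t}{32p}\min\{p,\ t\sqrt k\}.$$

Consequently, among all instances with excess between $1$ and $k$ and with $\beta_m(p)\le t$, the supremum of the advantage is

$$\Theta\big(\min\{p,\ 1+t\sqrt k\}\big),$$

with absolute constants. For recovery guarantees, Theorem 1 gives the following bound, whose order is attained in Section 1.1.

**Corollary 3** *Let $k\ge1$ and $\beta_m(1)<1$. Let $s_\mu$ and $s_B$ be the largest sparsities for which some $D\in\mathcal D_m(\Phi)$ satisfies (1) and (2), respectively. Then*

$$s_\mu\le s_B\le3(1+10^4\sqrt k)\,s_\mu .$$

### 2.1. Dependence on the Order

A good design at a large order $P$ limits the advantage at smaller orders.

**Theorem 4** *Let $\Phi$ have excess $k\ge1$, and suppose that $\beta_m(P)\le2/3$. Then for every $p\ge1$,*

$$\beta_{2m}(1)\le\beta_m(p)\left(\frac1p+10^4\sqrt k\,\frac{\beta_m(P)}{P}\right).$$

If $m\ge\operatorname{rank}\Phi$, then $\beta_{2m}=\beta_m$. In that case $f=\beta_m$ satisfies

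$$f(p)\ge\gamma\,p\,f(1)\qquad\text{for all integers }1\le p\le\min\Big\{P,\ \frac{P}{f(P)\sqrt k}\Big\},\tag{6}$$

with $\gamma=1/(1+10^4)$. So the optimum grows linearly, up to a constant, over this initial range. Up to constant factors, (5) and (6) are the only restrictions.

**Theorem 5** *Let $k\ge1$ and $0<\gamma\le1$, and let $f:\{1,\dots,P\}\to(0,1]$ satisfy (5) and (6). There is a basis of excess between $1$ and $k$ such that*

$$\frac\gamma8f(p)\le\beta_m(p)\le3f(p)\qquad\text{for }1\le p\le P\text{ and }m\ge\operatorname{rank}\Phi .$$

*The lower bound holds for every $m$.*

### 2.2. Minimizing Both Criteria

Li and Lin (2018) observe that their method produces small values of both criteria. For a general basis the two can conflict, and the size of the conflict can be found exactly.

**Theorem 6** *Let $p\ge2$ and $\lambda=(1+\sqrt p)/2$. If $k\ge1$, $m\ge\operatorname{rank}\Phi$ and (3) is feasible, then some $D\in\mathcal D_m(\Phi)$ satisfies*

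$$\mu(D)\le\lambda\,\beta_m(1)\qquad\text{and}\qquad B_D(p)\le\lambda\,\beta_m(p).\tag{7}$$

*For every smaller $\lambda$, there is such an instance in which no $D\in\mathcal D_m(\Phi)$ satisfies (7).*

Section 3 reduces Theorems 1 and 4 to a lemma on restoring the constraints of (3), which is proved in Section 4. Section 5 proves Theorems 2, 5 and 6.

## 3. Removing the Large Correlations

We write $\|M\|$ for the spectral norm, $\|M\|_{\max}$ for the largest absolute entry, and $\|M\|_{\rm row}$ for the largest absolute row sum. For symmetric $K$, the quantity $\|K\|_{\rm row}$ is the operator norm on both $\ell_1$ and $\ell_\infty$. Multiplication by $K$ on either side therefore increases $\|\cdot\|_{\max}$ by at most this factor.

We use the $\ell_1$ case of the theorem of Lewis (1978). Every $k$-dimensional subspace of $\mathbb R^n$ is the range of a matrix $V\in\mathbb R^{n\times k}$ whose rows $v_i^T$ satisfy

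$$\sum_{v_i\ne0}\frac{v_iv_i^T}{\|v_i\|}=I_k .$$

Fix such a $V$ for $\ker\Phi$. Put $w_i=\|v_i\|$ and $y_i=v_i/w_i$, with $y_i=0$ if $w_i=0$. Let $W=\operatorname{diag}(w_i)$, and let $Y$ have rows $y_i^T$. Then

$$V=WY,\qquad Y^TWY=I_k,\qquad\sum_iw_i=k.\tag{8}$$

**Lemma 7** *Suppose that $D\in\mathcal D_m(\Phi)$ has $B_D(p)=pu<1$. Then $w_i\le u\sqrt k$ for all $i$, and every unit vector $z\in\mathbb R^k$ satisfies*

$$\|Vz\|_1\le\sqrt k,\qquad\|Vz\|_\infty\le u\sqrt k .$$

**Proof** Put $x=Vz$. By Cauchy–Schwarz and (8), $\|x\|_1=\sum_iw_i|\langle y_i,z\rangle|\le\sqrt k$.

The sum of the $p$ largest absolute entries is a norm with dual norm $\max\{\|x\|_\infty,\|x\|_1/p\}$ (Li and Lin, 2018, Theorem 5). Since $x=-(D^TD-I)x$, we get

$$\|x\|_\infty\le pu\max\{\|x\|_\infty,\ \|x\|_1/p\}.$$

As $pu<1$, this forces $\|x\|_\infty\le u\|x\|_1\le u\sqrt k$. If $w_i>0$, the choice $z=y_i$ gives $x_i=w_i$. ■

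The next lemma removes the large correlations without regard to $\Phi$.

**Lemma 8** *Let $D$ have unit columns, with $B_D(p)=\beta=pu$. Then $D^TD=I+S+E$, where $S$ and $E$ are symmetric with zero diagonal, $\|S\|_{\rm row}\le\beta$ and $\|E\|_{\max}\le u$.*

*If $\beta\le2/3$, then $K=(I+S)^{-1/2}$ satisfies $\|K\|_{\rm row}\le\sqrt3$ and $\|K-I\|_{\rm row}\le1.1\beta$. Moreover,*

$$(DK)^T(DK)=I+Z,\qquad\|Z-E\|_{\max}\le3\beta u,\qquad\|Z\|_{\max}\le3u .$$

**Proof** Let $S$ keep the off-diagonal entries of $D^TD$ whose absolute value exceeds $u$. Each row has fewer than $p$ such entries, so $\|S\|_{\rm row}\le\beta$.

The binomial series gives $\|K-I\|_{\rm row}\le\kappa:=(1-\beta)^{-1/2}-1$. For $\beta\le2/3$ we have $1+\kappa\le\sqrt3$, and $\kappa\le1.1\beta$ by convexity. Finally $Z=KEK$, so

$$\|Z-E\|_{\max}\le\big((1+\kappa)^2-1\big)u=\frac{\beta u}{1-\beta}\le3\beta u\le 2u.\qquad■$$

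The matrix $DK$ is usually infeasible. Its columns need not be unit vectors, and it need not annihilate $\ker\Phi$. The following lemma corrects both defects without adding rows.

**Lemma 9** *Let $0<\varepsilon\le10^{-3}$. Suppose that $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ satisfies, for all $i$ and all unit $z\in\mathbb R^k$,*

$$\text{(a) }\big|\|a_i\|^2-1\big|\le\varepsilon,\qquad\text{(b) }\|A^TAVz\|_\infty\le\varepsilon,\qquad\text{(c) }\sum_lw_l\langle a_i,a_l\rangle^2\le10^{-3}.$$

*Then there is $\hat A\in\mathcal D_m(\Phi)$ with $\|\hat A^T\hat A-A^TA\|_{\max}\le18\varepsilon$.*

**Proof of Theorem 1** Let $D$ attain $\beta_m(p)$, and put $u=\beta/p$ and $w=u\sqrt k$. We must show that $\beta_m(1)\le u+10^4\beta w$. If $w>10^{-4}$, this follows from $\mu(D)\le\beta$. So assume $w\le10^{-4}$.

Take $A=DK$ from Lemma 8 and $\varepsilon=6\beta w$. Condition (a) holds because $|Z_{ii}|\le3\beta u\le\varepsilon$.

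For (b), put $x=(K-I)Vz$. By Lemmas 7 and 8, both $\|x\|_\infty$ and $u\|x\|_1$ are at most $1.1\beta w$. Since $DV=0$, we have $A^TAVz=K(I+S+E)x$. Hence

$$\|A^TAVz\|_\infty\le\sqrt3\left(\tfrac53\|x\|_\infty+u\|x\|_1\right)\le6\beta w .$$

For (c), Lemma 7 and (8) give

$$\sum_lw_l\big((I+Z)_{il}\big)^2\le2w+2k(3u)^2=2w+18w^2\le10^{-3}.$$

Lemma 9 now yields a feasible $\hat A$ with $\mu(\hat A)\le u+3\beta u+108\beta w\le u+111\beta w$. ■

**Proof of Corollary 3** Condition (1) implies (2), and $s_\mu\ge1$ by assumption. Suppose that a feasible $D$ satisfies (2) for some $s\ge2$. By (5), $B_D(s-1)\ge B_D(s)/2$, so $\beta_m(s)\le B_D(s)<2/3$. Theorem 1 gives $\beta_m(1)\le(1+10^4\sqrt k)/s$. By the maximality of $s_\mu$, we also have $1\le(2s_\mu+1)\beta_m(1)\le3s_\mu\beta_m(1)$. These two inequalities give the bound on $s$. ■

For Theorem 4, we cancel the large correlations with a second block of measurements.

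**Proof of Theorem 4** Let $D$ attain $\beta=\beta_m(p)$, and write $D^TD=I+S+E$ as in the first part of Lemma 8. Put $u_0=\beta_m(P)/P$ and $w=u_0\sqrt k$. Since $\beta_{2m}(1)\le\beta$, we may again assume $w\le10^{-4}$.

Apply Lemmas 7 and 8 to a minimizer of order $P$. They give $w_i\le w$, $\|Vz\|_\infty\le w$, and a matrix $A_0\in\mathbb R^{m\times n}$ with $\|A_0^TA_0-I\|_{\max}\le3u_0$.

Let $T=I-S/(2\beta)$. Since $\|T-I\|_{\rm row}\le1/2$, the binomial series gives $\|T^{1/2}\|_{\rm row}\le2-\sqrt{1/2}<\sqrt2$. Thus $A=A_0T^{1/2}$ satisfies

$$A^TA=T+Z,\qquad\|Z\|_{\max}\le6u_0 .$$

We apply Lemma 9 with $\varepsilon=8w$. The left sides of (a), (b) and (c) are at most $6u_0$, $\frac32w+6w$ and $\frac52w+72w^2$, respectively. We obtain $\hat A\in\mathcal D_m(\Phi)$ with $\|\hat A^T\hat A-T\|_{\max}\le150w$.

The stacked matrix

$$\frac1{\sqrt{1+2\beta}}\begin{pmatrix}D\\ \sqrt{2\beta}\,\hat A\end{pmatrix}$$

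belongs to $\mathcal D_{2m}(\Phi)$. The two copies of $S$ cancel in its Gram matrix, so its coherence is at most $\beta/p+300\beta w$. ■

## 4. Restoring the Constraints

In this section we prove Lemma 9. Multiplying $A$ on the right by $I-VY^T$ restores the kernel constraint, but it may change the Gram matrix too much if $AV$ has large singular values. We therefore first project out the directions responsible, in which every atom has only a small component. We then choose column scales that restore unit length.

**Proof of Lemma 9** Put $R=AV$ and

$$M=\varepsilon^{-1}RR^T+10^3\varepsilon\,AWA^T .$$

Condition (b) says that $\|R^Ta_i\|\le\varepsilon$. Together with (c), it gives $a_i^TMa_i\le2\varepsilon$.

Let $\Pi$ be the spectral projection of $M$ onto its eigenvalues in $[0,1]$, and put $c_i=\Pi a_i$. Since $I-\Pi\preceq M$, we have $\|a_i-c_i\|^2\le2\varepsilon$. Therefore

$$|\langle c_i,c_j\rangle-\langle a_i,a_j\rangle|\le2\varepsilon.\tag{9}$$

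Also $\Pi M\Pi\preceq I$ and $c_i^TMc_i\le a_i^TMa_i\le2\varepsilon$. Applying these two facts to each summand of $M$ gives

$$\begin{aligned}\|\Pi R\|^2&\le\varepsilon,&\|\Pi AW^{1/2}\|^2&\le10^{-3}/\varepsilon,\\ \|R^Tc_i\|^2&\le2\varepsilon^2,\qquad&\|W^{1/2}A^Tc_i\|^2&\le2\cdot10^{-3}.\end{aligned}\tag{10}$$

For $\delta\in[-5\varepsilon,5\varepsilon]^n$, put $\Delta=\operatorname{diag}(\delta)$ and

$$A_\delta=\Pi A(I+\Delta)(I-VY^T).$$

By (8), $A_\delta V=0$. The $i$-th column of $A_\delta$ is $\hat a_i=(1+\delta_i)c_i-R_\delta y_i$, where

$$R_\delta=\Pi R+(\Pi AW^{1/2})\,\Delta\,(W^{1/2}Y).$$

The matrix $W^{1/2}Y$ has orthonormal columns, and $1+5\cdot10^{-3/2}<1.16$. Hence (10) gives

$$\|R_\delta\|^2\le1.35\varepsilon,\qquad\|R_\delta^Tc_i\|\le1.65\varepsilon .$$

Expanding the inner products, and using (9) and $\|y_i\|\le1$, we obtain for all $i,j$

$$\big|\langle\hat a_i,\hat a_j\rangle-(1+\delta_i)(1+\delta_j)\langle a_i,a_j\rangle\big|\le\big(2\cdot1.005^2+2\cdot1.005\cdot1.65+1.35\big)\varepsilon\le7\varepsilon.\tag{11}$$

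By (a) and (11),

$$\begin{aligned}\|\hat a_i\|^2&\ge(1+5\varepsilon)^2(1-\varepsilon)-7\varepsilon>1&&\text{if }\delta_i=5\varepsilon,\\ \|\hat a_i\|^2&\le(1-5\varepsilon)^2(1+\varepsilon)+7\varepsilon<1&&\text{if }\delta_i=-5\varepsilon.\end{aligned}$$

The Poincaré–Miranda theorem (see Kulpa, 1997) states that a continuous map from an $n$-dimensional cube to $\mathbb R^n$ has a zero if, for each $i$, its $i$-th component is negative on the lower $i$-th face and positive on the upper one. So for some $\delta$ all columns of $\hat A=A_\delta$ have unit length, and $\hat A\in\mathcal D_m(\Phi)$.

Finally, $|(1+\delta_i)(1+\delta_j)-1|\,|\langle a_i,a_j\rangle|\le11\varepsilon$. Adding this to (11) proves the lemma. ■

## 5. Bases That Force Large Correlations

We extend the example of Section 1.1 by replacing each atom with a group of atoms. Let $k$ be a power of two and $0<h\le1$. For $k\ge2$, define the orthogonal matrix

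$$U=hI+\sigma H,\qquad\sigma=\sqrt{1-h^2},$$

with $H$ from (4). For $k=1$, we allow only $h=1$ and take $U=1$.

Choose disjoint groups of coordinates of sizes $b_1,\dots,b_k\ge1$. Let $L$ be the $(\sum_ab_a)\times k$ matrix whose $a$-th column is the indicator of group $a$ divided by $\sqrt{b_a}$. Then $L^TL=I$. Define $\Phi$, of full row rank, by

$$\Phi^T\Phi=\begin{pmatrix}I&LUL^T\\LU^TL^T&I\end{pmatrix}.\tag{12}$$

The matrix $LUL^T$ has $k$ singular values equal to one, and the rest are zero. So (12) is positive semidefinite, $\Phi$ has unit columns and excess $k$, and

$$\ker\Phi=\{(LUz,-Lz):z\in\mathbb R^k\}.\tag{13}$$

**Lemma 10** *For every $m$ and every $D\in\mathcal D_m(\Phi)$,*

$$\frac1k\sum_{a=1}^kB_D(b_a)\ge\frac h{1+h}.\tag{14}$$

*If all groups have size $b$, then for every $p$,*

$$B_D(p)\ge\frac h2\min\Big\{1,\frac pb\Big\},\qquad B_\Phi(p)\le h\min\Big\{1,\frac pb\Big\}+\frac{\sqrt2\,p}{b\sqrt k}.\tag{15}$$

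**Proof** Split $D=[D_1,D_2]$ into halves, and put $X=D_1L$ and $X'=D_2L$. By (13), $X'=XU$. Since the symmetric part of $U$ is $hI$, the columns of $X$ and $X'$ satisfy

$$\sum_a\langle x_a,x'_a\rangle=\operatorname{tr}(X^TXU)=h\sum_a\|x_a\|^2.$$

Each of $x_a$ and $x'_a$ is a sum of $b_a$ atoms divided by $\sqrt{b_a}$. Thus $\langle x_a,x'_a\rangle\le B_D(b_a)$ and $\|x_a\|^2\ge1-B_D(b_a)$, which proves (14).

For equal groups, (14) gives $B_D(b)\ge h/2$, and (5) gives the first part of (15). Each row of $\Phi^T\Phi-I$ has $b$ entries equal to $h/b$. Its other entries vanish if $k=1$, and otherwise have absolute value at most $1/(b\sqrt{k-1})\le\sqrt2/(b\sqrt k)$. This gives the second part. ■

### 5.1. Attaining the Upper Bounds

**Proof of Theorem 2** Use (12) with the largest power of two $k'\le k$, with $h=t/2$, and with all groups of size $b=\lceil4p/(t\sqrt k)\rceil$. Since $k'>k/2$, (15) gives

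$$B_\Phi(p)\le\frac t2+\frac{2p}{b\sqrt k}\le t,\qquad\beta_m(1)\ge\frac t{4b}.$$

The claim follows from $b\le\max\{1,8p/(t\sqrt k)\}$. ■

**Proof of Theorem 5** Put $u=f(P)/P$, and extend $f$ by $f(p)=\min\{1,pu\}$ for $p>P$. This preserves (5). Let $J$ be maximal with $2^{J+1}-1\le k$, so that $2^J>k/4$.

For $0\le j\le J$, let $\Phi_j$ be the basis (12) with excess $2^j$, common group size $r_j=\lceil2^{-j/2}/u\rceil$, and $h=f(r_j)$. This is allowed for $j=0$, because $r_0\ge P$ and $f(r_0)=1$. The orthogonal direct sum $\Phi=\bigoplus_j\Phi_j$ has excess $2^{J+1}-1\le k$.

For $p\le P$, property (5) gives $f(r_j)\min\{1,p/r_j\}\le f(p)$ and $pu\le f(p)$. By (15),

$$B_\Phi(p)=\max_jB_{\Phi_j}(p)\le f(p)+\sqrt2\,pu\le3f(p).$$

For the lower bound, note that the $j$-th block of columns of any feasible $D$ is feasible for $\Phi_j$. Hence

$$\beta_m(p)\ge\tfrac12f(r_j)\min\{1,p/r_j\}\qquad\text{for all }j.\tag{16}$$

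If $r_J\le p\le P$, then some $r_j$ lies in $[p,2p]$, because $r_0\ge P$ and $r_j\le2r_{j+1}$. In this case (16) gives $\beta_m(p)\ge f(p)/4$.

If $p<r_J$, put $\ell=\max\{1,\lfloor1/(u\sqrt k)\rfloor\}$, so that $r_J\le4\ell$. We claim that $f(\ell)/\ell\ge\gamma f(1)$. This is trivial for $\ell=1$, and it is (6) for $1<\ell\le P$. For $\ell>P$, it follows from $f(\ell)/\ell=u$ and (6) at $P$. Now (5) and (16) give

$$\beta_m(p)\ge\frac{p\,f(r_J)}{2r_J}\ge\frac{p\,f(4\ell)}{8\ell}\ge\frac{\gamma\,p\,f(1)}8\ge\frac\gamma8f(p).\qquad■$$

The bounds in Theorems 2 and 5 also occur under arbitrarily strong compression. For each prime $q>2$, DeVore (2007) constructs a $q^2\times q^3$ matrix with unit columns and coherence at most $2/q$. Replace $\Phi$ by $\Phi\oplus I_{q^3}$, and sense the second block with this matrix. The excess and the lower bounds are unchanged. For large $q$, the upper bounds hold with $m=\operatorname{rank}\Phi+q^2$, a vanishing fraction of the new rank.

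### 5.2. The Conflict between the Two Criteria

**Proof of Theorem 6** Let $G_1$ and $G_p$ be the Gram matrices of minimizers of orders $1$ and $p$. Let $a\in[1,p]$ be the advantage, and put $x=a-1$ and $y=p/a-1$. The first minimizer has Babel function at most $(1+x)\beta_m(p)$. The second has coherence at most $(1+y)\beta_m(1)$.

The matrix $(yG_1+xG_p)/(x+y)$ is positive semidefinite, has unit diagonal, and annihilates $\ker\Phi$. Since $m\ge\operatorname{rank}\Phi$, it is the Gram matrix of a feasible dictionary. Both criteria are convex functions of the Gram matrix, so both ratios to the optimum are at most

$$1+\frac{xy}{x+y}\le1+\frac{\sqrt{xy}}2\le\frac{1+\sqrt p}2 .$$

Here we used $xy=p+1-a-p/a\le(\sqrt p-1)^2$. This proves (7).

For sharpness, fix $0<h\le1/(4p)$ and let $k\to\infty$ through powers of two. Choose $\Omega\subset\{1,\dots,k\}$ such that

$$\rho:=\frac{|\Omega|}k\to\frac1{1+\sqrt p},\qquad\max_{i\ne j}\Big|\sum_{l\in\Omega}H_{il}H_{lj}\Big|\to0.\tag{17}$$

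A uniformly random set of the required size has the second property with high probability. Each sum has mean zero and terms bounded by $1/(k-1)$. By the inequality of Hoeffding (1963) for sampling without replacement, its absolute value exceeds $k^{-1/4}$ with probability at most $2\exp(-(k-1)^2/(2k^{3/2}))$. A union bound over $i,j$ then applies.

Take the basis (12) with $b_a=p$ for $a\in\Omega$ and $b_a=1$ otherwise, and let $m\ge\operatorname{rank}\Phi$. The basis itself shows that

$$\beta_m(p)\le h+o(1).\tag{18}$$

We next construct a design that moves the forced correlation toward the large groups. Put

$$\mu_0=\frac h{1-\rho+\rho p}=\frac h{\sqrt p}+o(1),\qquad\Sigma=\operatorname{diag}(b_a\mu_0-h),\qquad\tau=\frac1{k-1}.$$

Then $\operatorname{tr}\Sigma=0$ and $\|\Sigma\|\le ph\le1/4$. The diagonal part of $H\Sigma H$ is $\tau\Sigma$, and its off-diagonal entries are uniformly $o(1)$ by (17). Define the symmetric matrix

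$$Q=I+\alpha(H\Sigma-\Sigma H)+\alpha'(H\Sigma H-\tau\Sigma),\qquad\alpha=\frac1{\sigma(1+\tau)},\quad\alpha'=\frac{2h}{\sigma^2(1-\tau^2)}.$$

Since $h\le1/8$, we have $\|Q-I\|\le(2\alpha+(1+\tau)\alpha')/4<1$ for large $k$. So $Q$ is positive definite, and it has unit diagonal. Using $H^2=-I$, we compute

$$\begin{aligned}QH&=H+\alpha(H\Sigma H+\Sigma)-\alpha'(H\Sigma+\tau\Sigma H),\\ HQH&=-I+\alpha(H\Sigma-\Sigma H)+\alpha'(\Sigma-\tau H\Sigma H).\end{aligned}$$

The diagonal parts of these matrices are $\Sigma/\sigma$ and $-I+2h\Sigma/\sigma^2$. Also $HQ=-(QH)^T$, and

$$QU=hQ+\sigma QH,\qquad U^TQU=h^2Q+h\sigma(QH-HQ)-\sigma^2HQH .$$

It follows that $(QU)_{aa}=b_a\mu_0$ and $(U^TQU)_{aa}=1$. All off-diagonal entries of $Q$, $QU$ and $U^TQU$ are uniformly $o(1)$.

Now consider

$$\begin{pmatrix}I-LL^T&0\\0&I-LL^T\end{pmatrix}+\begin{pmatrix}L\\LU^T\end{pmatrix}Q\begin{pmatrix}L^T&UL^T\end{pmatrix}.$$

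This matrix is positive semidefinite, has unit diagonal, and annihilates (13). It is therefore a feasible Gram matrix. Its entries between the two copies of a group equal $\mu_0$, and its other off-diagonal entries are uniformly $o(1)$. Hence

$$\beta_m(1)\le h/\sqrt p+o(1).\tag{19}$$

Suppose that a feasible $D$ satisfies (7) for a fixed $\lambda$. By (14), (18) and (19),

$$\frac h{1+h}\le\rho\,B_D(p)+(1-\rho)\,\mu(D)\le\frac{2\lambda h}{1+\sqrt p}+o(1).$$

If $\lambda<(1+\sqrt p)/2$, this is impossible for sufficiently small $h$ and then sufficiently large $k$. ■
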